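# Amplification of Gross Errors by Asymptotically Linear Estimators of Location, Scale, and Shape

Claude

*Autonomous unpublished manuscript*

A small fraction $\varepsilon$ of gross errors moves a distribution by at most $\varepsilon$ in total variation. We ask whether a fitted parametric distribution can be kept equally close to the true one. In every regular family it can, up to sampling error and a factor arbitrarily near 1. With an asymptotically linear estimator this may be impossible. For $p\ge2$ parameters, we prove that the worst-case factor forced on these estimators equals the supremum, over all graphs, of the sum of the $p$ largest eigenvalues divided by the number of vertices. It is $8/7$ for location-scale families, by a recent theorem on graphs, and lies between 1.28 and 1.31 for location-scale-shape families. In every regular family of either kind with positive densities and analytic scores, one estimator has a strictly smaller factor than all asymptotically linear estimators, at every parameter value. For sufficiently skewed generalized log-gamma distributions, asymptotic linearity forces a factor above 1.05.

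KEY WORDS: Contamination bias; Generalized log-gamma distribution; Graph eigenvalues; Influence function; Total variation.

## 1. INTRODUCTION

Families with location, scale, and shape parameters are standard models for skewed data, and they often have to be fitted in the presence of outliers. For the generalized log-gamma family of Prentice (1974), Agostinelli, Marazzi, and Yohai (2014) proceed in two stages. They begin with a quantile estimator, Q$\tau$, which is $n^{1/2}$ consistent but appears to have a nonnormal limit. They then take one weighted likelihood step, which gives an estimator (1SWL) with an influence function and a normal limit. The fits are compared by the total variation distance between the estimated and the true densities.

This design raises a question: how much total variation accuracy is necessarily lost by insisting on an influence function? There is a natural benchmark. The contaminated distribution is itself within $\varepsilon$ of the true one, so a fit that is farther away has amplified the contamination.

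The closest earlier work is that of He and Simpson (1993). They give one lower bound for the contamination bias of arbitrary estimators and another for locally linear ones, and deduce that the latter cannot be bias minimax in higher dimensions. Minimum distance functionals control the bias up to a factor 2 (Donoho and Liu 1988). Influence functions of least gross-error sensitivity in a given model are studied by Hampel et al. (1986) and Rieder (1994). To our knowledge, this literature contains neither the exact worst case nor a general strict separation for models with only two or three parameters.

This article provides both. The worst case turns out to be a constant of spectral graph theory, studied by Ebrahimi et al. (2008), Mohar (2009), and Kumar et al. (2026).

Section 2 defines the amplification. Section 3 treats asymptotically linear estimators and Section 4 arbitrary ones. Section 5 deals with the generalized log-gamma family, Section 6 gives an extremal example, and Section 7 discusses the scope of the results. The proofs are in the supplementary materials at the end.

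## 2. THE AMPLIFICATION OF AN ESTIMATOR

Let $\Theta\subset\mathbb R^p$ be open, and let $F_\theta$, $\theta\in\Theta$, have densities $f_\theta$ on $\mathbb R$. For a signed measure $M$, put $|M|_\infty=\sup_x|M(-\infty,x]|$. We call the family *regular* if:

**R1.** The map $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable into $L^2$, with derivative $z_\theta f_\theta^{1/2}/2$, and $E_\theta z_\theta z_\theta^T$ is nonsingular.

**R2.** $|F_{\theta_m}-F_\theta|_\infty\to0$ implies $\theta_m\to\theta$.

Let $d(F,G)=\sup_A|F(A)-G(A)|$, which is half the distance used by Agostinelli, Marazzi, and Yohai (2014). For fixed $\theta$ we write $F$, $z$, $E$ for $F_\theta$, $z_\theta$, $E_\theta$. Let $S_h$ be the signed measure with density $h^Tz\,f_\theta$, and define the norm
$$\|h\|=\tfrac12E|h^Tz|=\sup_AS_h(A),\qquad h\in\mathbb R^p .$$
Its dual is $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. By R1, $\theta\mapsto f_\theta$ is continuously differentiable into $L^1$, so
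$$d(F_s,F_t)=(1+o(1))\|s-t\|\qquad\text{as }s,t\to\theta. \tag{1}$$

*Definition.* The *amplification* $\operatorname{amp}(T,\theta)$ of an estimator sequence $T=(T_n)$ is the infimum of the $k\ge0$ with the following property. For all $\theta_n\to\theta$, $\varepsilon_n\to0$, and distributions $H_n$, if $y_1,\dots,y_n$ is a random sample from
$$G_n=(1-\varepsilon_n)F_{\theta_n}+\varepsilon_nH_n,$$
then
$$d(F_{T_n},F_{\theta_n})\le k\varepsilon_n+O_P(n^{-1/2}). \tag{2}$$
If there is no such $k$, the amplification is infinite. Letting $\theta_n$ move excludes estimators that simply guess $\theta$.

We denote the empirical distribution by $F_n$. The estimator $T$ is *asymptotically linear* at $\theta$, with influence function $\psi$, if $E\psi=0$, $E|\psi|^2<\infty$, and, under $F$,
$$T_n=\theta+\int\psi\,dF_n+o_P(n^{-1/2}).$$

## 3. THE ASYMPTOTICALLY LINEAR ESTIMATORS

### 3.1 The Best Influence Function

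Define
$$\gamma(\theta)=\inf\{\operatorname{ess\,sup}\|\psi\|:\ E\psi=0,\ E\psi z^T=I\}. \tag{3}$$
Our first statement adapts the classical theory of minimal gross-error sensitivity (Rieder 1994, chap. 5) to the loss $d$.

**Proposition 1.** *Let the family be regular.*

*(a) If $T$ is asymptotically linear at $\theta$ with influence function $\psi$, then $\operatorname{amp}(T,\theta)\ge\operatorname{ess\,sup}\|\psi\|$. The smallest amplification at $\theta$ among such estimators is $\gamma(\theta)$.*

*(b) The infimum in (3) is attained, and*
$$\gamma(\theta)=\max_{(A,b)\ne0}\frac{\operatorname{tr}A}{E\|Az-b\|_*}, \tag{4}$$
*where $A$ is a $p\times p$ matrix and $b\in\mathbb R^p$.*

### 3.2 The Worst Family

For a simple graph on $N\ge p$ vertices, let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of its adjacency matrix. Put
$$\Lambda_p=\sup\frac{\ell_1+\dots+\ell_p}{N},$$
where the supremum is over all such graphs and all $N$. Our main result is the following.

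**Theorem 1.** *Let $p\ge2$ and $\eta>0$.*

*(a) Every regular $p$-parameter family satisfies $\gamma(\theta)\le\Lambda_p$. It admits one estimator that, at every $\theta$, is asymptotically linear and has amplification below $\Lambda_p+\eta$.*

*(b) There is a regular family of smooth unimodal densities, with a location, a scale, and $p-2$ shape parameters, such that $\gamma(\theta)>\Lambda_p-\eta$ at some $\theta$.*

Results on graphs now become results on estimation. Ebrahimi et al. (2008) show that $8/7\le\Lambda_2\le8.0185/7$, and Kumar et al. (2026, Theorem 1.2) prove that $\ell_1+\ell_2\le8N/7$ for every graph. Hence the constant for location-scale families is
$$\Lambda_2=8/7 .$$
For location-scale-shape families,
$$1.28<\Lambda_3\le(3+\sqrt5)/4<1.31 . \tag{5}$$
Mohar (2009) shows that $\Lambda_p\le(1+\sqrt p)/2$ and that $\Lambda_p\sim\sqrt p/2$ as $p\to\infty$.

## 4. ARBITRARY ESTIMATORS

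An unrestricted estimator can compare all the explanations of the data as a model distribution plus contamination, and choose a point close to each. We call finitely many pairs $(h_i,\varepsilon_i)\in\mathbb R^p\times[0,\infty)$ *compatible* if
$$E\max_i(h_i^Tz-\varepsilon_i)\le0 .$$
Adding a constant to this maximum gives a function $g\ge h_i^Tz-\varepsilon_i$ with $Eg=0$. Thus there are distributions $H_i\ll F$ such that
$$gF=S_{h_i}+\varepsilon_i(H_i-F)\qquad\text{for every }i. \tag{6}$$
To first order, all the pairs explain the same data.

We call $k>0$ *feasible* at $\theta$ if every compatible system has a point $t$ with $\|t-h_i\|<k\varepsilon_i$ when $\varepsilon_i>0$, and $t=h_i$ when $\varepsilon_i=0$.

**Proposition 2.** *If the family is regular and $k$ is feasible at $\theta$, there are $k'<k$ and an estimator whose amplification is at most $k'$ throughout a neighborhood of $\theta$.*

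**Theorem 2.** *Let the family be regular.*

*(a) For each $\eta>0$, there is an estimator with $\operatorname{amp}(T,\theta)<1+\eta$ for all $\theta$.*

*(b) Suppose that, for every $\theta$, $f_\theta$ is positive on $\mathbb R$, $z_\theta(y)$ is real analytic in $y$, and the vector $z_\theta(y)$ is never zero. Then there is an estimator with $\operatorname{amp}(T,\theta)<\gamma(\theta)$ for all $\theta$.*

The nonvanishing condition is automatic when two of the parameters are a location $\mu$ and a scale $\sigma$, because their scores satisfy $\sigma z_\sigma=(y-\mu)z_\mu-1$. So asymptotic linearity has a strictly positive cost already in the normal, logistic, and log Weibull location-scale models.

## 5. THE GENERALIZED LOG-GAMMA FAMILY

Here $\theta=(\mu,\sigma,\lambda)\in\mathbb R\times(0,\infty)\times\mathbb R$ and $y=\mu+\sigma u$. The density of $u$ is proportional to
$$\exp\{-(e^{\lambda u}-1-\lambda u)/\lambda^2\},$$
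read as $\exp(-u^2/2)$ when $\lambda=0$.

For this family, Theorem 2(a) has an explicit finite sample version. Fix $K>0$ and put
$$\Delta(t,e)=\inf_H|F_n-(1-e)F_t-eH|_\infty .$$
Let $(T_n^K,\hat\varepsilon)$ minimize $e+K\Delta(t,e)$, to within $1/n$, over $t\in\Theta$ and $e\in[0,1]$. This is a penalized form of the mixture index of fit of Rudas, Clogg, and Lindsay (1994).

**Theorem 3.** *Consider the generalized log-gamma family.*

*(a) It is regular and satisfies the assumptions of Theorem 2(b). An asymptotically linear estimator with the maximum likelihood influence function has infinite amplification.*

*(b) For any $G=(1-\varepsilon)F_\theta+\varepsilon H$, put $r=\varepsilon+K|F_n-G|_\infty+1/n$. If $r<1$, then*
$$d(F_{T_n^K},F_\theta)\le\Bigl(1+\frac6K\Bigr)\frac r{1-r}.$$
*In particular, $\operatorname{amp}(T^K,\theta)\le1+6/K$ for all $\theta$.*

*(c) As $|\lambda|\to\infty$,*
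$$\inf_T\operatorname{amp}(T,\theta)\to1,\qquad\text{while}\qquad\liminf\gamma(\theta)>1.05 .$$

The 1SWL estimator has the maximum likelihood influence function, so part (a) applies to it. This does not conflict with good behavior at a fixed contamination level, since amplification concerns $\varepsilon\to0$. By Theorem 1(a) and (5), a different final step achieves a factor below 1.31 for all $\lambda$. By part (c), for large $|\lambda|$ no asymptotically linear final step achieves 1.05.

## 6. EXAMPLE

The worst location-scale families are simple. Take the equal mixture of the uniform distributions on $(-1,1)$ and $(-R,R)$, convolve it with $N(0,s^2)$, and let location and scale vary. Then $\gamma$ approaches $8/7$ as first $s\to0$ and then $R\to\infty$ (Section S3). For these symmetric unimodal models, every asymptotically linear estimator can be made to err about 14% more than $\varepsilon$, while Theorem 2(a) gives estimators whose excess is arbitrarily small.

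## 7. DISCUSSION

An influence function makes inference convenient, but it has a cost in total variation. The cost is positive in every family covered by Theorem 2(b), and the worst-case factor is exactly $\Lambda_p$.

Apart from Theorem 3(b), the results are of first order in $\varepsilon$. They do not optimize the sampling term in (2), and we have not studied computation. The lower bounds assume asymptotic linearity, which is stronger than having a normal limit. We do not determine the amplification of Q$\tau$, the exact value of $\Lambda_3$, or how large $|\lambda|$ must be before $\gamma$ exceeds 1.

## SUPPLEMENTARY MATERIALS

### S1. Preliminaries

*A starting estimator.* Let $\tilde\theta_n$ minimize $|F_n-F_t|_\infty$ to within $1/n$. Under $G_n$,
$$|F_{\tilde\theta_n}-F_{\theta_n}|_\infty\le2\varepsilon_n+O_P(n^{-1/2}).$$
By R2, $\tilde\theta_n$ is consistent. Since $h\mapsto|S_h|_\infty$ is a norm, R1 gives
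$$|\tilde\theta_n-\theta_n|\le C_0\varepsilon_n+O_P(n^{-1/2}), \tag{7}$$
with one $C_0$ for all limits of $\theta_n$ in a neighborhood of a given point. If an estimator below is undefined or leaves $\Theta$, we replace it by $\tilde\theta_n$.

**Lemma 1.** *If $k>\operatorname{amp}(T,\theta)$, there is one $C$ such that, for all sequences in the Definition,*
$$\limsup_nP\{d(F_{T_n},F_{\theta_n})>k\varepsilon_n+Cn^{-1/2}\}\le1/2 .$$

*Proof.* Otherwise, for each integer $m$ take a sequence violating the bound with $C=m$. Choose increasing indices $n_m$ at which its probability exceeds $1/2$ and $|\theta_{n_m}-\theta|+\varepsilon_{n_m}<1/m$. Splicing these terms into one sequence contradicts (2). ∎

**Lemma 2.** *Let $k(\cdot)$ be a function on $\Theta$. Suppose $\Theta$ is covered by open sets $U$, each with an estimator $T^U$ such that $\operatorname{amp}(T^U,\theta)<k(\theta)$ on $U$. Then one estimator satisfies this inequality on all of $\Theta$. It is asymptotically linear everywhere if each $T^U$ is so on $U$.*

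*Proof.* Take a locally finite continuous partition of unity $\chi_j$, with supports in sets $U_j$ of the cover, and put $T_n=\sum_j\chi_j(\tilde\theta_n)T_n^{U_j}$. If $\theta_n\to\theta$, then with probability tending to 1 only the finitely many $j$ with $\theta\in\operatorname{supp}\chi_j$ contribute. These estimators are consistent by R2. Hence (1) and convexity of the norm bound $\operatorname{amp}(T,\theta)$ by the largest of their amplifications. If they have influence functions $\psi_j$, then $T$ has influence function $\sum_j\chi_j(\theta)\psi_j$. ∎

### S2. Proof of Proposition 1

*Part (b).* The set of pairs $(E\psi z^T,-E\psi)$ with $\|\psi\|\le1$ is convex and symmetric, and it is compact by weak-star compactness. Its support function at $(A,b)$ is $E\|Az-b\|_*$. This is positive for $(A,b)\neq0$, because $1,z_1,\dots,z_p$ are linearly independent. Since $\gamma$ is the gauge of this convex body at $(I,0)$, the infimum is attained and (4) follows.

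We record two consequences. First, $\gamma$ is lower semicontinuous, since each ratio in (4) is continuous in $\theta$. Second, let $\psi$ and $(A,b)$ be optimal, and put $v=Az-b$. Then $E\psi^Tv=\operatorname{tr}A=\gamma E\|v\|_*$, so
$$\psi^Tv=\gamma\|v\|_*\qquad\text{almost surely}. \tag{8}$$

*Part (a), lower bound.* Let $\operatorname{amp}(T,\theta)<k<\infty$, and let $\zeta\sim N(0,E\psi\psi^T)$. Take $\varepsilon_n=0$ and $\theta_n=\theta+hn^{-1/2}$. By Le Cam's third lemma, $n^{1/2}(T_n-\theta_n)$ converges in law to $\zeta+(E\psi z^T-I)h$. Lemma 1 holds for all $h$ with the same $C$, which forces $E\psi z^T=I$.

Next take $\theta_n=\theta$, $\varepsilon_n=rn^{-1/2}$, and $H_n=qF$ with $q$ bounded. The limit is now $\zeta+rE(\psi q)$, so
$$P\{\|\zeta+rE(\psi q)\|>kr+C\}\le1/2 .$$
Letting $r\to\infty$ gives $\|E(\psi q)\|\le k$. Choosing $q$ proportional to the indicator that $\psi$ lies in a small ball yields $\gamma\le\operatorname{ess\,sup}\|\psi\|\le k$.

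*Part (a), attainment.* Take an optimal $\psi$, with $\|\psi\|\le\gamma(\theta)$ everywhere. Put $M(t)=E_t\psi z_t^T$, $\psi_t=M(t)^{-1}(\psi-E_t\psi)$, and
$$T_n=\tilde\theta_n+M(\tilde\theta_n)^{-1}\int\psi\,d(F_n-F_{\tilde\theta_n}).$$
Let $\theta_n\to\theta'$, with $\theta'$ near $\theta$, and write
$$F_n-F_{\tilde\theta_n}=(F_n-G_n)+\varepsilon_n(H_n-F_{\theta_n})+(F_{\theta_n}-F_{\tilde\theta_n}). \tag{9}$$
By R1 and (7),
$$T_n-\theta_n=\int\psi_{\theta'}\,d(F_n-G_n)+\varepsilon_n\int\psi_{\theta'}\,dH_n+o_P(\varepsilon_n+n^{-1/2}).$$
Thus $T$ is asymptotically linear at $\theta'$, and
$$\operatorname{amp}(T,\theta')\le\sup_y\|\psi_{\theta'}(y)\|_{\theta'}, \tag{10}$$
where the norm is that at $\theta'$. The right side is continuous in $\theta'$ and equals $\gamma(\theta)$ at $\theta$. ∎

### S3. Proof of Theorem 1

The upper bound uses trace duality and a change of density, as in the theory of projection constants (Chalmers and Lewicki 2009). The additional constraint $E\psi=0$ is what leads to graphs. The next lemma is a probabilistic form of the description of $\Lambda_p$ by Ky Fan's principle (see Sivashankar, Tang, and Wakhare 2026).

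**Lemma 3.** *If $Z,Z'$ are independent and identically distributed in $\mathbb R^p$ with $EZZ^T=I$, then $E(Z^TZ')_+\le\Lambda_p$.*

*Proof.* Take independent copies $Z_1,\dots,Z_N$, join $i\ne j$ when $Z_i^TZ_j>0$, and let $B$ be the adjacency matrix. Let $X$ have rows $N^{-1/2}Z_i^T$. Almost surely, $X^TX\to I$ and $N^{-1}\operatorname{tr}(X^TBX)\to E(Z^TZ')_+$. Since $B/N$ has operator norm at most 1, the limit is unchanged if $X$ is replaced by $X(X^TX)^{-1/2}$. This matrix has orthonormal columns, so Ky Fan's principle bounds the trace by $\ell_1+\dots+\ell_p$. ∎

*Part (a).* By (4), we must show that $\operatorname{tr}A\le\Lambda_p$ whenever $v=Az-b$ satisfies $E\|v\|_*=1$. By continuity we may assume that $A$ is nonsingular.

Define the probability $d\nu=\|v\|_*\,dF$ and put $U=v/\|v\|_*$. The matrix $\Sigma=E_\nu UU^T$ is nonsingular, and $b=-E_\nu U$. For any $c\in\mathbb R^p$,
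$$\|A^Tc\|=\tfrac12E|c^Tv+c^Tb|\le\tfrac12E_\nu|c^TU|+\tfrac12|c^TE_\nu U| .$$
Put $Z=\Sigma^{-1/2}U$ and $m=E_\nu Z$, and let primes denote independent copies. Since $\|U\|_*=1$,
$$\operatorname{tr}A=E_\nu\,(A^T\Sigma^{-1}U)^TU\le E_\nu\|A^T\Sigma^{-1}U\|\le\tfrac12E_\nu|Z^TZ'|+\tfrac12E_\nu|Z^Tm| .$$

Let $\bar Z=\pm Z$, with the sign chosen so that $\bar Z^Tm\ge0$, and let $\bar m=E_\nu\bar Z$. Then
$$|m|^2\le E_\nu|Z^Tm|=\bar m^Tm\le|\bar m||m| .$$
Hence $|m|\le|\bar m|$ and $E_\nu|Z^Tm|\le|\bar m|^2=E_\nu\bar Z^T\bar Z'$. Since $E_\nu\bar Z\bar Z^T=I$, Lemma 3 gives
$$\operatorname{tr}A\le\tfrac12E_\nu|\bar Z^T\bar Z'|+\tfrac12E_\nu\bar Z^T\bar Z'=E_\nu(\bar Z^T\bar Z')_+\le\Lambda_p .$$
The single estimator is obtained from (10) and Lemma 2.

*Part (b).* We turn the vertices of a graph into the jumps of a step density.

*Step 1: the matrices.* Let $B$ be an $N\times N$ matrix of zeros and ones, and let $W=\operatorname{diag}(w_i)$ for a probability vector $w$. Suppose that
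$$WBX_0=X_0L,$$
where $X_0$ is $N\times p$ of rank $p$, its second column is nonnegative with sum 1, and its other columns have sum 0. We shall construct families with $\gamma\ge\operatorname{tr}L-\eta'$, for any $\eta'>0$.

This suffices. Given a graph, take its adjacency matrix and $w_i=1/N$. The span of $p$ leading eigenvectors can be chosen to contain a nonnegative Perron vector. It therefore has a basis $X_0$ of the stated form, and $\operatorname{tr}L=(\ell_1+\dots+\ell_p)/N$.

*Step 2: the family.* Choose $X$ close to $X_0$, with the same column sums and rows $x_i^T=(-c_i,a_i,d_i^T)$, so that $a_i>0$, $c_i\ne0$, and the ratios $a_i/c_i$ are distinct. For $\lambda$ near $0\in\mathbb R^{p-2}$, put
$$\xi_i(\lambda)=-(a_i+\lambda^Td_i)/c_i .$$
The function $\sum_ic_i1\{y>\xi_i(\lambda)\}$ jumps upward at negative points and downward at positive points. It vanishes near $\pm\infty$ and has integral $-\sum_ic_i\xi_i(\lambda)=1$. It is thus a unimodal density. So is its normal convolution
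$$f_\lambda(y)=\sum_ic_i\,\Phi\bigl((y-\xi_i(\lambda))/s\bigr),$$
because convolution with a log-concave density preserves unimodality. Set $f_\theta(y)=\sigma^{-1}f_\lambda((y-\mu)/\sigma)$.

We work at $\theta=(0,1,0)$, with $\xi_i=\xi_i(0)$. Let $\varphi_i$ be the $N(\xi_i,s^2)$ density and $e_2$ the second coordinate vector. Differentiating and using $-c_i\xi_i=a_i$, we get
$$z f_\theta=\sum_ix_i\varphi_i-e_2f_\theta+O(s)\qquad\text{in }L^1. \tag{11}$$
For small $s$, the intervals $J_i=[\xi_i-\sqrt s,\xi_i+\sqrt s]$ are disjoint. Since $f_\theta$ is bounded uniformly in $s$,
$$S_h(J_i)=x_i^Th+o(1)|h|\qquad\text{as }s\to0. \tag{12}$$
In particular, $\|h\|\ge c_0|h|$ for $X$ near $X_0$ and small $s$, where $c_0>0$ depends only on $X_0$.

*Step 3: regularity.* Fix such an $s$ and restrict $\lambda$ to a small open ball. The densities are smooth and positive, with Gaussian tails and polynomially bounded scores, locally uniformly in $\theta$. The information is nonsingular by (12) and continuity. This gives R1, and shows that the parameterization is one-to-one near $(0,1,0)$.

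Suppose $F_{(\mu,\sigma,\lambda')}=F_{(0,1,\lambda)}$, with $\lambda,\lambda'$ in the closure of a sufficiently small ball. Comparing means and variances places $(\mu,\sigma)$ near $(0,1)$, so the two parameters coincide. R2 now follows from the convergence of types theorem.

*Step 4: the bound.* Let $\psi$ be optimal in (3). By part (a), $|\psi|\le\Lambda_p/c_0$. Let $Y$ have rows $\psi_i^T$, where $\psi_i=\int\psi\varphi_i$. The constraints in (3) and equation (11) give $Y^TX=I+o(1)$. By convexity and (12),
$$\gamma\ge\|\psi_i\|\ge S_{\psi_i}\Bigl(\bigcup_{j:B_{ij}=1}J_j\Bigr)=\sum_jB_{ij}x_j^T\psi_i+o(1).$$
Average with the weights $w_i$ and use $WBX=XL+O(|X-X_0|)$. This yields
$$\gamma\ge\operatorname{tr}(Y^TWBX)+o(1)=\operatorname{tr}L+O(|X-X_0|)+o(1).$$
Choose first $X$ close to $X_0$, and then $s$ small. ∎

*The example of Section 6.* Take $N=4$, $w=(4,3,3,4)/14$, and $B_{ij}=1$ except for $B_{14}=B_{41}=0$. The vectors $(-1,0,0,1)/4$ and $(1,1,1,1)/4$ are eigenvectors of $WB$, with eigenvalues $2/7$ and $6/7$. The choice $c=(1,R^{-1},-R^{-1},-1)/4$, $a_i=1/4$ gives the stated mixture. Step 4 and the bound $\gamma\le\Lambda_2=8/7$ give the limit.

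*The bounds (5).* Take five cliques of size $4N/25$, join them completely along a 5-cycle, and join all of them to a sixth clique of size $N/5$. After division by $N$, three eigenvalues converge to $0.34+\sqrt{0.1796}$ and to $0.08(1+\sqrt5)$ twice. The sum of these limits exceeds 1.28.

For the upper bound we follow Sivashankar, Tang, and Wakhare (2026). Every $N\times N$ orthogonal projection $\Pi$ of rank 3 satisfies $\sum|\Pi_{ij}|\le N(1+\sqrt5)/2$ (Deręgowska and Lewandowska 2022, Theorem 2.1). Also, $\sum\Pi_{ij}\le N$. For the projection on three leading eigenvectors, we obtain
$$\ell_1+\ell_2+\ell_3\le\sum(\Pi_{ij})_+\le N(3+\sqrt5)/4 .$$

### S4. Proof of Proposition 2

For a signed measure $D$ of total mass 0 and $C\ge1$, define
$$\rho_C(D,h)=\inf_{\varepsilon\ge0,\,H}\bigl\{\varepsilon+C\,|D-S_h-\varepsilon(H-F)|_\infty\bigr\}.$$
This is continuous in $h$, nondecreasing in $C$, positively homogeneous in $(D,h)$, and at least $|D-S_h|_\infty$.

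*Claim.* For each $q$ there are $k_0<k$ and $C$ such that, for all $D,h_1,\dots,h_q$, the balls
$$\{t:\|t-h_i\|\le k_0\,\rho_C(D,h_i)\} \tag{13}$$
have a common point.

We use induction on $q$, the case $q=1$ being trivial. If the claim holds for $q-1$ but fails for $q$, take counterexamples $D_m,h_{im}$ with constants $k_m\uparrow k$ and $C_m\uparrow\infty$. Put $\rho_{im}=\rho_{C_m}(D_m,h_{im})$. These are not all zero, since otherwise the centers coincide.

After translating and rescaling, $h_{1m}=0$ and $\max_i\rho_{im}=1$. Then $|S_{h_{im}}|_\infty\le2$, so along a subsequence $h_{im}\to h_i$ and $\rho_{im}\to\rho_i$. Write
$$D_m=S_{h_{im}}+\varepsilon_{im}(H_{im}-F)+R_{im},\qquad\varepsilon_{im}\le\rho_{im}+1/m,\quad|R_{im}|_\infty\le2/C_m .$$
Let $A_1,\dots,A_q$ partition $\mathbb R$ into finite unions of intervals. Since $\sum_iD_m(A_i)=0$,
$$\sum_i\{S_{h_{im}}(A_i)-\varepsilon_{im}F(A_i)\}\le-\sum_iR_{im}(A_i)\to0 .$$
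Thus $\sum_i\int_{A_i}(h_i^Tz-\rho_i)\,dF\le0$. By approximation this holds for all Borel partitions, so the pairs $(h_i,\rho_i)$ are compatible. Let $t$ be the point given by feasibility.

The set $J=\{i:\rho_i=0\}$ has at most $q-1$ elements. If it is empty, put $t_m=t$. Otherwise, for large $m$, the induction hypothesis gives a point $t_m$ in all the balls indexed by $J$. Their centers tend to $t$ and their radii to 0, so $t_m\to t$. For $i\notin J$ we have $\|t-h_i\|<k\rho_i$, so $t_m$ eventually lies in those balls too. This contradiction proves the claim.

Take $q=p+1$. By Helly's theorem, the balls (13), with centers ranging over all of $\mathbb R^p$, have a common point. Let $t(D)$ be the one of least Euclidean norm. Rational centers give the same intersection, so this choice is measurable. Define
$$T_n=\tilde\theta_n+t(D_n),\qquad D_n=F_n-F_{\tilde\theta_n}.$$

Given $\eta>0$, choose an open neighborhood of $\theta$ on which
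$$|F_s-F_t-S_{s-t}|_\infty\le\eta|s-t|,\qquad|F_s-F|_\infty\le\eta,\qquad d(F_s,F_t)\le(1+\eta)\|s-t\| .$$
Let $\theta_n$ converge to a point of this neighborhood, and put $h_n=\theta_n-\tilde\theta_n$. By (7) and (9),
$$\rho_C(D_n,h_n)\le\{1+C\eta(C_0+1)\}\varepsilon_n+O_P(n^{-1/2}).$$
Also, $\|T_n-\theta_n\|=\|t(D_n)-h_n\|\le k_0\rho_C(D_n,h_n)$. The amplification is therefore at most
$$k'=(1+\eta)k_0\{1+C\eta(C_0+1)\},$$
which is below $k$ for small $\eta$. ∎

### S5. Proof of Theorem 2

*Part (a).* In a compatible system, let $\varepsilon_1$ be the smallest $\varepsilon_i$. By (6),
$$S_{h_i-h_1}=\{\varepsilon_1H_1+(\varepsilon_i-\varepsilon_1)F\}-\varepsilon_iH_i .$$
This is a difference of two positive measures of mass $\varepsilon_i$, so $\|h_i-h_1\|\le\varepsilon_i$. Thus every $k>1$ is feasible, with $t=h_1$. Apply Proposition 2 and Lemma 2.

*Part (b).* Let $\psi$ and $v$ be as in (8). We show that
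$$\Bigl\|\int\psi\,dH\Bigr\|<\gamma\qquad\text{for every distribution }H\ll F. \tag{14}$$
Given (14), take $t=E(\psi g)$ in (6). Then $t-h_i=\varepsilon_i\int\psi\,dH_i$, so $\gamma(\theta)$ itself is feasible. Proposition 2, lower semicontinuity of $\gamma$, and Lemma 2 then give the result.

For $h\ne0$, the analytic function $h^Tz$ has only isolated zeros. Hence the norm is differentiable at $h$, with gradient
$$u(h)=\tfrac12E\{\operatorname{sign}(h^Tz)\,z\}.$$
This is the only vector $u$ with $\|u\|_*=1$ and $u^Th=\|h\|$. The function $v$ is analytic and not identically zero. So (8) gives $\|\psi\|=\gamma$ and $v/\|v\|_*=u(\psi)$ almost surely.

Suppose that $h=\int\psi\,dH$ has norm $\gamma$, and put $u=u(h)$. Then $u^T\psi=\gamma$ holds $H$-almost surely, and so on a set of positive Lebesgue measure. There $u(\psi)=u$, so $v$ is a multiple of $u$. By analyticity, $v$ is a multiple of $u$ everywhere. Therefore $|u^T\psi(y)|=\|\psi(y)\|$ for almost every $y$.

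By the formula for $u$, this means that the function
$$x\mapsto\{\psi(y)^Tz(x)\}\{h^Tz(x)\}$$
does not change sign. But $h^Tz$ has mean zero, so it changes sign at some $x_0$. It follows that $z(x_0)^T\psi(y)=0$ for almost every $y$. Hence $z(x_0)^T=z(x_0)^TE\psi z^T=0$, contrary to assumption. This proves (14). ∎

### S6. Proof of Theorem 3

*Part (a).* The density is smooth in $\theta$, including at $\lambda=0$, and the information is continuous by dominated convergence. Together with the constant 1, the three scores span
$$\{1,u,e^{\lambda u},ue^{\lambda u}\}\quad(\lambda\ne0),\qquad\{1,u,u^2,u^3\}\quad(\lambda=0).$$
This gives R1 and analyticity. The scores are unbounded, so Proposition 1(a) gives the assertion about maximum likelihood.

The log density identifies $\theta$. As $|\lambda|\to\infty$, $-u/\lambda$ converges in law to a standard exponential variable, whose support is not all of $\mathbb R$. By convergence of types, a sequence $F_{\theta_m}\to F_\theta$ must therefore have bounded $\lambda_m$, and then $\theta_m\to\theta$. This is R2.

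*Part (b).* Write $T=T_n^K$. Comparison with $(\theta,\varepsilon)$ gives $\hat\varepsilon+K\Delta(T,\hat\varepsilon)\le r$. If $T\ne\theta$, then $\log f_\theta-\log f_T$ is a nonzero combination of $1$, $y$, and at most two functions of the form $e^{cy}$ or $y^2$. By Rolle's theorem it has at most three zeros. So $A=\{f_\theta>f_T\}$ has at most three boundary points.

For any $\hat G=(1-\hat\varepsilon)F_T+\hat\varepsilon\hat H$,
$$(1-r)\{1+d(F_T,F_\theta)\}\le G(A)+\hat G(A^c)\le1+3|G-\hat G|_\infty .$$
The infimum of the last expression over $\hat H$ is at most $1+6r/K$. Rearranging gives the bound.

*Part (c), arbitrary estimators.* Put $\alpha=\lambda^{-2}$. An affine transformation turns $y$ into a variable $V$ with density
$$g_\alpha(v)=e^{\alpha v-e^v}/\Gamma(\alpha).$$
For $s>0$ we have $e^{-\alpha s}g_\alpha(v+s)\le g_\alpha(v)$. Hence $F_\theta$ is an $\varepsilon$-contamination of its own translate, with $\varepsilon=1-e^{-\alpha s}$. Take $\varepsilon_n=n^{-1/4}$, and apply (2) to both descriptions of a sample from $F_\theta$. The triangle inequality gives, for every $T$,
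$$\operatorname{amp}(T,\theta)\ge\frac{E|e^V-\alpha|}{2\alpha}=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)} .$$
This tends to 1 as $\alpha\to0$. Part (b) supplies the matching upper bound.

*Part (c), passage to the limit for $\gamma$.* Let $m_\alpha$ be the mean of $g_\alpha$. The value $\gamma$ is unchanged by a linear change of coordinates in $h$, so we may take $S_h$ to have density
$$h_1(g_{\alpha+1}-g_\alpha)+h_2(v-m_{\alpha+1})g_{\alpha+1}+h_3\,\alpha(v-m_\alpha)g_\alpha .$$
From now on $P$ and $E$ refer to $g_1$, and $Q=V-m_1$, where $-m_1=0.5772\ldots$ is Euler's constant.

For a bounded interval $J$, as $\alpha\to0$,
$$\|h\|\ge|S_h(J)|=|h_1P(J)+h_2E(Q;J)|+o(1)|h| . \tag{15}$$
The first two basis densities are bounded in $L^1$. The $L^1$ norm of the third tends to $2/e$, because under $g_\alpha$ the variable $-\alpha V$ converges to a standard exponential, with bounded second moments. Using (15) for two disjoint intervals, we conclude that $\|h\|\ge c|h|$ for some $c>0$ and all small $\alpha$.

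Suppose that $\liminf\gamma\le1.05$. The optimal influence functions are uniformly bounded, so along a suitable sequence their first two coordinates have weak-star limits $a$ and $b$. Since $g_{\alpha+1}\to g_1$ and $(v-m_{\alpha+1})g_{\alpha+1}\to Qg_1$ in $L^1$, the constraints in (3) give
$$Ea=1,\qquad E(aQ)=0,\qquad E(bQ)=1 .$$
By (15), $|aP(J)+bE(Q;J)|\le1.05$ almost surely, for each bounded interval $J$ and hence for each interval.

*Part (c), the numerical bound.* Write $\mathrm E_1(x)=\int_x^\infty e^{-t}t^{-1}dt$. Since $e^V$ is standard exponential,
$$E(Q;\,e^V>x)=e^{-x}(\log x-m_1)+\mathrm E_1(x).$$
This equals $0.3958\ldots$ at $x=\log(5/4)$ and $0.2957\ldots$ at $x=\log5$.

Put $\delta=1.05-a$, so that $E\delta=0.05$ and $E(\delta Q)=0$. Taking for $J$ the whole line and the two half-lines of probability $0.8$ gives
$$0\le\delta\le2.1,\qquad-(0.72+2.72\,\delta)\le b\le0.54+2.03\,\delta .$$
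Considering the two signs of $Q$ separately, we obtain
$$bQ\le0.54\,Q_++0.72\,Q_-+\delta(6.3-1.2\,Q)+6.8\,(Q-1.95)_++3.2\,(-Q-4.14)_+ .$$
Now $E(Q-t)_+=\mathrm E_1(e^{t+m_1})$ and $E(-Q-t)_+\le e^{m_1-t}$. Therefore
$$EQ_+=EQ_-<0.492,\qquad E(Q-1.95)_+<0.005,\qquad E(-Q-4.14)_+<0.009 .$$
Taking expectations gives
$$1=E(bQ)<0.620+0.315+0.034+0.029=0.998,$$
a contradiction. ∎
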